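\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\AM}{\bar\sigma_{\mathrm{AM}}}
\newcommand{\TT}{\bar\sigma_{2/3}}

\title{Decentralized Non-convex Optimization with Heterogeneous Variance\\
and Hessian Similarity: Sample Complexity and a Sample--Round Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the nodes of a network have different noise levels but similar objectives, quiet nodes can do part of the work of noisy ones. We determine how much this saves in finding an $\epsilon$-stationary point, for known problem parameters and unrestricted dimension. Under mean-square Hessian similarity with arbitrary weights on pairs of nodes, an explicit convex program gives the minimax sample complexity, up to universal constants and an additive noise-free term of order $\epsilon^{-2}$. The upper bound is attained by D-NSF, in which every node applies its own linear filter to its gradients. The lower bound holds for all randomized algorithms. Without similarity, the program returns the arithmetic mean of the standard deviations found by Chen, Wei and Luo. Under bounded Hessian variance it returns a rank-weighted mean. Under mean-squared smoothness and for small $\epsilon$ it returns the $2/3$-power mean, which closes the gap they left open. For pairwise similarity and bounded-variance noise, we also determine the sample cost of limiting the number of synchronization rounds, for budgets above a threshold set by the average dissimilarity. This result is tight up to constants in rounds, and up to a square-root logarithmic factor and a noise-free term in samples. It shows that heterogeneous variance can make it impossible to be near-optimal in samples and rounds at once.
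\end{abstract}

\section{Introduction}

A network of $m$ nodes has to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x):=\frac1m\sum_{i=1}^m f_i(x),
\end{equation}
where $f$ is $L$-smooth, possibly non-convex, and has initial gap at most $\Delta$. Node $i$ observes unbiased gradients of $f_i$ with variance at most $\sigma_i^2$. The goal is an $\epsilon$-stationary point, that is, a random $\hat x$ with $\E\|\nabla f(\hat x)\|^2\le\epsilon^2$.

Chen, Wei and Luo \cite{cwl} asked how the total number of samples must depend on $\sigma_1,\dots,\sigma_m$. Write
\[
\AM=\frac1m\sum_i\sigma_i,\qquad \TT=\Big(\frac1m\sum_i\sigma_i^{2/3}\Big)^{3/2}.
\]
They obtained the leading term $\Delta L\AM^2/\epsilon^4$ with a matching lower bound. Under mean-squared smoothness with constant $\bar L$, they placed the leading term between $\Delta\bar L\TT/\epsilon^3$ and $\Delta\bar L\AM/\epsilon^3$.

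In their hard instances the local functions live on orthogonal subspaces, so no node knows anything about another. Local objectives in learning are usually related, and a standard way to express this is to bound the differences of their Hessians. A quiet node then carries information about a noisy one, but this information expires as the iterate moves. Two questions follow.
\begin{itemize}
\item[(i)] \emph{What is the optimal sample complexity for given noise levels and a given pattern of similarity?}
\item[(ii)] \emph{Similarity is known to save communication. Can it save communication and samples at the same time?}
\end{itemize}

To state the answer to (i), call $\sum_i a_if_i$ a \emph{proxy} for $f$. Let $\varsigma(\lambda)$ be the least value of $\sum_i\sigma_i|a_i|$ among the proxies for which the similarity assumption makes $f-\sum_i a_if_i$ a $\lambda$-smooth function. Under mean-square similarity with arbitrary weights, and for $\epsilon^2\le\Delta L/2$, the minimax sample complexity over all dimensions is
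\begin{equation}\label{eq:main}
\Theta\left(\frac{\Delta}{\epsilon^4}\Big(\int_0^L\frac{\varsigma(\lambda)}{\sqrt\lambda}\,d\lambda\Big)^2+\frac{\AM^2}{\epsilon^2}\right),
\end{equation}
up to an additive $O(m\Delta L/\epsilon^2)$. The constants are universal and there are no logarithmic factors. All problem parameters are assumed known. Theorems~\ref{thm:upper} and~\ref{thm:lower} prove a more general formula that also accounts for smoothness of the noise. As one consequence, under mean-squared smoothness and for small $\epsilon$, the optimal complexity is $\Theta(\Delta\bar L\TT/\epsilon^3)$.

The answer to (ii) is negative in general. Suppose that $f_i-f_k$ is $\delta_{ik}$-smooth for a metric $(\delta_{ik})$. Let $\bar\delta_i$ be the mean of $\delta_{ik}$ over $k$, and let $\bar\delta$ be the mean of the $\bar\delta_i$. For $\max\{2\bar\delta,\epsilon^2/\Delta\}\le\lambda\le L$, allowing only order $\Delta\lambda/\epsilon^2$ synchronization rounds adds the term
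\[
\frac{\Delta L}{\epsilon^4}\,\min\{\sigma_i^2:\ \bar\delta_i\le\lambda\}
\]
to \eqref{eq:main}. In this model our bounds differ by a factor $\sqrt{\log(\Delta L/\epsilon^2)}$ in the first term of \eqref{eq:main}, and again by a noise-free term (Theorems~\ref{thm:local} and~\ref{thm:rounds}). Thus a quiet but atypical node is useful only if the network synchronizes often.

\subsection{Related Work}

For a common noise level, nearly optimal decentralized methods were given by Lu and De Sa \cite{lu} and Yuan et al.\ \cite{yuan}. Xin et al.\ \cite{xin} obtained bounds in terms of the quadratic mean of the $\sigma_i$. The sampling rule of \cite{cwl}, which we reuse, is the allocation of Neyman \cite{neyman}.

Hessian similarity has mostly been studied as a way to save communication \cite{as,scaffold,szlendak,patel,tovmasyan}. For deterministic convex problems, Kovalev et al.\ \cite{kovalev} attain optimal communication and gradient complexity together. The closest work on samples is that of Chayti and Karimireddy \cite{chayti} and Woodworth, Mishchenko and Bach \cite{wmb}, who prove upper bounds when a cheap proxy with a similar Hessian is given. The gain in the third row of Table~\ref{tab} is the effect they identified. Our problem is to choose among all proxies at all scales, and to prove that nothing else helps. Corrections at many scales also appear in multilevel Monte Carlo \cite{giles}, and Ishikawa \cite{ishikawa} refreshes its expensive levels less often inside SGD.

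Several tools are borrowed. Our filters use Tukey's twicing \cite{tukey}, and our gradient differences are those of SARAH \cite{sarah}. Momentum has been viewed as a frequency filter in, for example, \cite{freq}. The duality between bias--variance trade-offs and hard subproblems is in the spirit of Donoho \cite{donoho}. The lower bounds build on the chain function of Carmon et al.\ \cite{carmon}, the probabilistic hiding of Arjevani et al.\ \cite{arjevani}, and orthogonal sums as in \cite{zhou,cwl}.

\section{D-NSF Algorithm}

This section presents D-NSF (Decentralized optimization with Node-Specific Filtering) and its complexity. We write $w=(1/m,\dots,1/m)$, and $\bar u=\langle w,u\rangle$ for $u\in\R^m$.

\subsection{Algorithm Design}

Fix numbers $\delta_{ik}=\delta_{ki}\in(0,\infty]$ for $i\ne k$. For a tuple $u=(u_1,\dots,u_m)$ of scalars or vectors, define one of the two seminorms
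\[
[u]=\Big(\sum_{i<k}\frac{\|u_i-u_k\|^2}{\delta_{ik}^2}\Big)^{1/2}\quad\text{(mean-square model)},\qquad
[u]=\max_{i<k}\frac{\|u_i-u_k\|}{\delta_{ik}}\quad\text{(pairwise model)}.
\]
For $r\in\R^m$, let $[r]_*=\sup\{\langle r,u\rangle:u\in\R^m,\ [u]\le1\}\in[0,\infty]$. Assumption~\ref{ass:sim} below makes $\sum_i r_if_i$ an $[r]_*$-smooth function. The quantity in \eqref{eq:main} is
\[
\varsigma(\lambda)=\min\Big\{\sum_i\sigma_i|a_i|:\ [w-a]_*\le\lambda\Big\}.
\]

A proxy with a $\lambda$-smooth error predicts the changes of $\nabla f$ for about $L/\lambda$ gradient steps. We therefore use a different proxy on each time scale. Let $\lambda_j=2^{-j}L$ for $j\ge0$. On scale $j$ we split $w=a_j+b_j+r_j$. The part $a_j$ is estimated from gradients, the part $b_j$ is estimated from gradient differences, and the part $r_j$ is ignored. With $\ell$ denoting the smoothness of the noise (Assumption~\ref{ass:ell}), the best split solves the convex program
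\begin{equation}\label{eq:S}
\cS_J=\inf_{a_j,b_j\in\R^m}\left\{\sum_{j<J}\sqrt{\lambda_j}\sum_i\sigma_i|a_{ji}|
+\epsilon\ell\Big(\sum_{j<J}\frac{m\|b_j\|^2}{\lambda_j}\Big)^{1/2}:\ [w-a_j-b_j]_*\le\lambda_j\ \text{ for all } j<J\right\}.
\end{equation}
Put $\cS=\cS_\infty$. If $\ell=\infty$, we require $b_j=0$ and drop the second term. In that case, since $\varsigma$ is nonincreasing,
\begin{equation}\label{eq:integral}
\cS=\sum_{j\ge0}\sqrt{\lambda_j}\,\varsigma(\lambda_j)=\Theta\Big(\int_0^L\varsigma(\lambda)\lambda^{-1/2}d\lambda\Big).
\end{equation}

The time scales are separated by filters. A polynomial $H(z)=\sum_n c_nz^n$ acts on a sequence by $(Hy)^t=\sum_nc_ny^{t-n}$, and we set $\|H\|^2=\sum_nc_n^2$. Define the polynomials
\[
E_j=2^{-j}\sum_{n=0}^{2^j-1}z^n,\qquad P_j=1-(1-E_j)^2,\qquad Q_j=P_j-P_{j+1},\qquad \tilde Q_j=\frac{Q_j}{1-z}.
\]
Since $P_0=1$, we have $P_J+\sum_{j<J}Q_j=1$. The square in $P_j$ confines the bias of each scale to its own frequency band, so that the biases do not accumulate over scales.

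The parameters depend on a base scale $\lambda\in[\epsilon^2/\Delta,L]$. This section uses $\lambda=L$. Set
\begin{equation}\label{eq:par}
\eta=\frac1{70L},\qquad T=\Big\lceil\frac{420\Delta\lambda}{\epsilon^2}\Big\rceil,\qquad J=\lceil\log_2T\rceil,\qquad
\gamma=\begin{cases}1&\text{(mean-square model)},\\ \sqrt J&\text{(pairwise model)}.\end{cases}
\end{equation}
Let $j_0\ge0$ be the least index with $\lambda_{j_0}\le\lambda/\gamma$. Take a minimizer for $\cS_{J+j_0}$, delete its first $j_0$ scales, and renumber the others as $0,\dots,J-1$. Node $i$ uses the filters and batch sizes
\begin{equation}\label{eq:filters}
\begin{aligned}
H_i&=\frac1mP_J+\sum_{j<J}a_{ji}Q_j,&\qquad B_i&=1+\Big\lceil\frac{27\sigma_i\|H_i\|\sum_k\sigma_k\|H_k\|}{\epsilon^2}\Big\rceil,\\
H_i'&=\sum_{j<J}b_{ji}\tilde Q_j,& B_i'&=\Big\lceil\frac{m\ell^2\|H_i'\|^2}{\lambda^2}\Big\rceil.
\end{aligned}
\end{equation}
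If $H_i'=0$, then $B_i'=0$ and node $i$ computes no differences.

\begin{algorithm}[ht]
\caption{D-NSF}\label{alg}
\begin{algorithmic}[1]
\STATE For $t=-4T,\dots,-1$, node $i$ sets $d_i^t=0$ and lets $y_i^t$ be the mean of $B_i$ fresh gradients at $x^0$
\FOR{$t=0,\dots,T-1$}
\FOR{$i=1,\dots,m$ \textbf{in parallel}}
\STATE $y_i^t=$ mean of $g_i(x^t;\xi)$ over $B_i$ fresh samples
\STATE $d_i^t=$ mean of $g_i(x^t;\xi)-g_i(x^{t-1};\xi)$ over $B_i'$ fresh samples, where $x^{-1}=x^0$
\ENDFOR
\STATE Aggregate $s^t=\sum_i(H_iy_i+H_i'd_i)^t$ over the network
\STATE $x^{t+1}=x^t-\eta s^t$
\ENDFOR
\end{algorithmic}
\textbf{Output}: $\hat x$ drawn uniformly from $x^0,\dots,x^{T-1}$
\end{algorithm}

\subsection{Complexity Analysis of D-NSF}

\begin{assumption}\label{ass:f}
Each $f_i$ is differentiable, $f$ is $L$-smooth, and $f(x^0)-\inf f\le\Delta$.
\end{assumption}

\begin{assumption}\label{ass:var}
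The noise $\nu_i(x;\xi)=g_i(x;\xi)-\nabla f_i(x)$ satisfies $\E\nu_i(x;\xi)=0$ and $\E\|\nu_i(x;\xi)\|^2\le\sigma_i^2$, where $\sigma_i\ge0$.
\end{assumption}

\begin{assumption}[Hessian similarity]\label{ass:sim}
For all $x,y$, we have $[(\nabla f_i(x)-\nabla f_i(y))_{i=1}^m]\le\|x-y\|$.
\end{assumption}

\begin{assumption}\label{ass:ell}
For some $\ell\in(0,\infty]$ and all $x\ne y$, we have $\frac1m\sum_i\E\|\nu_i(x;\xi)-\nu_i(y;\xi)\|^2\le\ell^2\|x-y\|^2$.
\end{assumption}

\begin{remark}
The last two assumptions are void when all $\delta_{ik}=\infty$ and $\ell=\infty$. Then $H_i=1/m$, and \eqref{eq:filters} is the sampling rule of \cite{cwl} up to constants. Assumption~\ref{ass:sim} does not bound $\nabla f_i-\nabla f_k$, and its weights need not be related to the communication graph. The mean-square model with $\delta_{ik}=m\delta$ is the standard bound on the Hessian variance \cite{szlendak}:
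\begin{equation}\label{eq:hv}
\frac1m\sum_i\|\nabla(f_i-f)(x)-\nabla(f_i-f)(y)\|^2\le\delta^2\|x-y\|^2.
\end{equation}
\end{remark}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:f}--\ref{ass:ell} hold and $\epsilon^2\le\Delta L/2$. Algorithm~\ref{alg} with $\lambda=L$ returns an $\epsilon$-stationary point after $O(\Delta L/\epsilon^2)$ aggregations. Its number of samples is
\[
O\Big(\gamma\frac{\Delta\cS^2}{\epsilon^4}+\frac{\AM^2}{\epsilon^2}+\frac{m\Delta L}{\epsilon^2}\Big),
\]
where $\gamma=1$ in the mean-square model and $\gamma=O(\sqrt{\log(\Delta L/\epsilon^2)})$ in the pairwise model.
\end{theorem}

The aggregations are exact. On a connected communication graph of diameter $D$, each takes $O(D)$ steps of neighbor communication along a breadth-first tree. If the graph supports a gossip matrix with spectral gap $\chi$ as in \cite{cwl}, then $D=O(\chi^{-1/2}\log m)$, because an accelerated gossip polynomial of that degree has only positive entries. The communication cost is therefore $\tilde O(\Delta L/(\sqrt\chi\epsilon^2))$, as for their method D-NSS.

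\section{Lower Bounds Under Similarity}

We next show that the program \eqref{eq:S} describes the problem itself. The algorithm class has no span restriction.

\begin{definition}[Randomized algorithm class]\label{def}
An algorithm knows all problem parameters, may use shared randomness, and runs in finitely many \emph{rounds}. Within a round each node works alone and draws samples adaptively. For each sample it chooses one or two points and receives $g_i(\cdot\,;\xi)$ at these points, with a fresh independent $\xi$. Each round ends with a synchronization in which all nodes share everything they know. The output is chosen after the last round. The algorithm \emph{uses $N$ samples} if it never draws more than $N$ in total.
\end{definition}

With no limit on rounds, this class contains all adaptive centralized methods for this oracle. Our lower bound therefore holds on every communication graph.

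There are two difficulties. First, a single hard function captures only one scale of \eqref{eq:S}. We need one chain for each scale, and these chains must share the variance allowed at every node. Second, the instances in \cite{cwl} are built from the sampling proportions of the algorithm, which an adaptive method can change with the instance. We resolve both by cutting a dual solution of \eqref{eq:S} into nonnegative layers (Lemma~\ref{lem:layers}). In the resulting instance, a sample makes little expected progress whichever node draws it.

\begin{theorem}\label{thm:lower}
In either model, fix any parameters with $\epsilon^2\le\Delta L/2$. Suppose that an algorithm uses $N$ samples and returns an $\epsilon$-stationary point on every instance, in every dimension, that satisfies Assumptions~\ref{ass:f}--\ref{ass:ell}. Then
\[
N=\Omega\Big(\frac{\Delta\cS^2}{\epsilon^4}+\frac{\AM^2}{\epsilon^2}\Big).
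\]
\end{theorem}

In the mean-square model, Theorems~\ref{thm:upper} and~\ref{thm:lower} agree up to universal constants and the noise-free term $m\Delta L/\epsilon^2$. Together with \eqref{eq:integral}, this proves \eqref{eq:main}. The program has a closed form under the two standard assumptions.

\begin{corollary}[Hessian variance]\label{cor:hv}
Take the similarity condition \eqref{eq:hv} and $\ell=\infty$. Let $F(\tau)$ be the fraction of nodes with $\sigma_i>\tau$. Then, with the convention $1/0=\infty$,
\[
\cS=\Theta\left(\int_0^\infty F(\tau)\,\min\Big\{L,\ \delta\sqrt{\tfrac{F(\tau)}{1-F(\tau)}}\Big\}^{1/2}d\tau\right).
\]
\end{corollary}

The integral equals $\sqrt L\,\AM$ for $\delta\ge\sqrt mL$, and it tends to $\sqrt L\min_i\sigma_i$ as $\delta\to0$. For $\delta=L$ it has the order of $\sqrt L\int F^{5/4}d\tau$, which gives the rank-weighted mean in Table~\ref{tab}. If every $f_i$ is $L$-smooth, then \eqref{eq:hv} holds with $\delta=L$. So the arithmetic mean is not optimal in general under that common assumption: with one noisy node, D-NSF improves the leading term by a factor of order $\sqrt m$.

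\begin{corollary}[Mean-squared smoothness]\label{cor:vr}
Let $\AM>0$. Consider the instances that satisfy Assumptions~\ref{ass:f} and~\ref{ass:var} with $L=\bar L$, and
\begin{equation}\label{eq:mss}
\frac1m\sum_i\E\|g_i(x;\xi)-g_i(y;\xi)\|^2\le\bar L^2\|x-y\|^2.
\end{equation}
For all $\epsilon$ below a threshold that depends on the other parameters, their minimax sample complexity is $\Theta(\Delta\bar L\TT/\epsilon^3)$, with universal constants.
\end{corollary}

This settles the leading term left open in \cite[Section 4.3]{cwl}. Our noise-free term is larger than the term $\sqrt m\Delta\bar L/\epsilon^2$ of their method D-NSS-VR.

\begin{table}[ht]
\centering
\caption{Leading term of the sample complexity for small $\epsilon$. Here $\sigma_{(1)}\ge\dots\ge\sigma_{(m)}$. In the third row, half of the nodes have noise level $\sigma$ and half have $\sigma_0\le\sigma$.}\label{tab}
\vskip0.2cm
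\begin{tabular}{lcc}
\toprule
Setting & Upper bound of \cite{cwl} & Optimal order\\
\midrule
No similarity & $\Delta L\AM^2/\epsilon^4$ & $\Delta L\AM^2/\epsilon^4$\\[3pt]
\eqref{eq:hv} with $\delta=L$ & $\Delta L\AM^2/\epsilon^4$ & $\Delta L\big(\frac1m\sum_k(k/m)^{1/4}\sigma_{(k)}\big)^2/\epsilon^4$\\[3pt]
\eqref{eq:hv} with $\delta\le L$, two noise levels & $\Delta L\sigma^2/\epsilon^4$ & $\Delta(L\sigma_0^2+\delta\sigma^2)/\epsilon^4$\\[3pt]
Mean-squared smoothness \eqref{eq:mss} & $\Delta\bar L\AM/\epsilon^3$ & $\Delta\bar L\TT/\epsilon^3$\\
\bottomrule
\end{tabular}
\end{table}

\section{D-NSF-L Algorithm}

We turn to question (ii). This section uses the pairwise model with $\ell=\infty$ and finite $\delta_{ik}$. Put $\delta_{ii}=0$. We assume that $(\delta_{ik})$ is a metric, since passing to shortest-path distances does not change Assumption~\ref{ass:sim}. Define
\[
\bar\delta_i=\frac1m\sum_k\delta_{ik},\qquad \bar\delta=\frac1m\sum_i\bar\delta_i,\qquad
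\sigma_\circ(\lambda)=\min\{\sigma_i:\bar\delta_i\le\lambda\}.
\]
We consider base scales in the range
\begin{equation}\label{eq:range}
\max\{2\bar\delta,\ \epsilon^2/\Delta\}\le\lambda\le L,\qquad\text{where }\epsilon^2\le\Delta L/2.
\end{equation}

\subsection{Algorithm Design}

D-NSF-L adds corrected local steps, in the manner of \cite{scaffold,chayti}, at a node $i_\circ$ that attains $\sigma_\circ(\lambda)$. It uses the parameters \eqref{eq:par}--\eqref{eq:filters} at base scale $\lambda$, together with $K=\lceil L/\lambda\rceil$ and $B_\circ=1+\lceil36\sigma_\circ(\lambda)^2/\epsilon^2\rceil$. The update of $x^t$ in Algorithm~\ref{alg} is replaced as follows. Node $i_\circ$ sets $x^{t,0}=x^t$ and, for $k=0,\dots,K-1$, computes with fresh samples
\[
s^{t,k}=s^t+\frac1{B_\circ}\sum_{n=1}^{B_\circ}\big(g_{i_\circ}(x^{t,k};\xi_n)-g_{i_\circ}(x^t;\xi_n)\big),\qquad x^{t,k+1}=x^{t,k}-\eta s^{t,k}.
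\]
It then broadcasts $x^{t+1}=x^{t,K}$. The output is uniform among the $x^{t,k}$ with $t<T$ and $k<K$.

\subsection{Complexity Analysis of D-NSF-L}

\begin{theorem}\label{thm:local}
In the setting of this section, let Assumptions~\ref{ass:f}--\ref{ass:sim} and \eqref{eq:range} hold. D-NSF-L returns an $\epsilon$-stationary point in $O(\Delta\lambda/\epsilon^2)$ rounds. Its number of samples is
\[
O\left(\sqrt{\log\frac{\Delta L}{\epsilon^2}}\;\frac{\Delta\cS^2}{\epsilon^4}+\frac{\Delta L\sigma_\circ(\lambda)^2}{\epsilon^4}+\frac{\AM^2}{\epsilon^2}+\frac{(m\lambda+L)\Delta}{\epsilon^2}\right).
\]
\end{theorem}

\subsection{Lower Bounds with Limited Rounds}

\begin{theorem}\label{thm:rounds}
There is a universal $c>0$ such that the following holds in the setting of this section, under \eqref{eq:range}. If an algorithm as in Theorem~\ref{thm:lower} runs for at most $c\Delta\lambda/\epsilon^2$ rounds, then
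\[
N=\Omega\Big(\frac{\Delta\cS^2}{\epsilon^4}+\frac{\Delta L\sigma_\circ(\lambda)^2}{\epsilon^4}+\frac{\AM^2}{\epsilon^2}\Big).
\]
\end{theorem}

With equal variances the new term does not depend on $\lambda$. With unequal variances it can jump.

\begin{corollary}[No simultaneous optimality]\label{cor:sep}
Let $m\ge12$, $0<\delta\le L$ and $\ell=\infty$. In the pairwise model, let $\delta_{1k}=\delta$ and $\delta_{ik}=\delta/m$ for distinct $i,k>1$. Let $\sigma_1=0$ and $\sigma_i=\sigma>0$ for $i>1$. For all sufficiently small $\epsilon$:
\begin{itemize}
\item[(a)] some algorithm needs only $O(\Delta\delta/(m\epsilon^2))$ rounds;
\item[(b)] some algorithm needs only $\tilde O(\Delta\delta\sigma^2/\epsilon^4)$ samples;
\item[(c)] every algorithm needs either $\Omega(\Delta\delta/\epsilon^2)$ rounds or $\Omega(\Delta L\sigma^2/\epsilon^4)$ samples.
\end{itemize}
\end{corollary}

On this class, every method loses a factor $\Omega(m)$ in rounds or a factor $\tilde\Omega(L/\delta)$ in samples.

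\section{Conclusion}

The cost of heterogeneous noise is governed by how cheaply the objective can be imitated at each scale of smoothness. The program \eqref{eq:S} gives the noise terms up to constants under mean-square similarity, with or without smooth noise. Under pairwise similarity, a limit on rounds adds the cost of the quietest sufficiently typical node. We have not determined the optimal noise-free term, the square-root logarithmic factor in the pairwise model, or the effect of round budgets below order $\Delta\bar\delta/\epsilon^2$. The algorithms use known parameters and store past gradients, and we have not tested them numerically.

\appendix

\section{Discussion on the Similarity Assumptions}

Three properties hold in both models.
\begin{itemize}
\item[(P1)] If $[r]_*<\infty$ and $u_i\in\mathbb C^d$, then $\|\sum_ir_iu_i\|\le[r]_*[u]$. To see this, pair with a unit vector $e$. The real tuple $(\mathrm{Re}\langle e,u_i\rangle)_i$ has seminorm at most $[u]$.
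\item[(P2)] For $u,v\in\R^m$, applying a $1$-Lipschitz function to every entry of $u$ does not increase $[u]$. Moreover, $[\max(u,v)]\le[u]+[v]$ for the entrywise maximum. Both claims follow by comparing differences pair by pair.
\item[(P3)] If $u_i=\sum_j\alpha_{ji}y_j$ with mutually orthogonal $y_j$, then $[u]^2\le\sum_j[\alpha_j]^2\|y_j\|^2$. Indeed, $\|u_i-u_k\|^2=\sum_j(\alpha_{ji}-\alpha_{jk})^2\|y_j\|^2$.
\end{itemize}

In the mean-square model with $\delta_{ik}=m\delta$, we have $[u]^2=\frac1{m\delta^2}\sum_i\|u_i-\frac1m\sum_ku_k\|^2$, which gives \eqref{eq:hv}. In that case $[r]_*=\delta\sqrt m\|r\|$ whenever $\sum_ir_i=0$.

The left side of \eqref{eq:mss} is the sum of three terms: $\|\nabla f(x)-\nabla f(y)\|^2$, the left side of \eqref{eq:hv}, and the left side of Assumption~\ref{ass:ell}. Hence \eqref{eq:mss} implies our smoothness assumptions with $L=\delta=\ell=\bar L$, and it follows from them with $L=\delta=\ell=\bar L/\sqrt3$.

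\section{Some Basic Results}

We repeatedly use $\sum_{j\ge l}\sqrt{\lambda_j}\le4\sqrt{\lambda_l}$.

\begin{lemma}\label{lem:dual}
For finite $J$, the infimum in \eqref{eq:S} is attained, $\cS_J\le\cS\le\cS_J+4\sqrt{\lambda_J}\,\AM$, and
\begin{equation}\label{eq:dual}
\cS_J=\max_{u_j\in\R^m}\Big\{\sum_{j<J}\sqrt{\lambda_j}\big(\bar u_j-\lambda_j[u_j]\big):\ |u_{ji}|\le\sigma_i,\quad\frac1m\sum_{j<J}\lambda_j^2\|u_j\|^2\le\epsilon^2\ell^2\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
The inequalities follow by truncating a feasible point, or by extending it with $a_j=w$ and $b_j=0$.

We have $\lambda_j[u_j]=\max\{\langle r_j,u_j\rangle:[r_j]_*\le\lambda_j\}$, a maximum over a compact convex set. By the minimax theorem, the right side of \eqref{eq:dual} equals $\min_r\max_u\sum_j\sqrt{\lambda_j}\langle w-r_j,u_j\rangle$. Here $u$ ranges over the intersection of a box containing $0$ and an ellipsoid with $0$ in its interior. The ellipsoid is the whole space if $\ell=\infty$. The support function of this intersection is the infimal convolution of the two support functions, and the infimum is attained. Writing $w-r_j=a_j+b_j$, these support functions are the two terms of \eqref{eq:S}.
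\end{proof}

Below, $\oint$ denotes the average over the circle $|z|=1$. Thus $\|H\|^2=\oint|H|^2$.

\begin{lemma}\label{lem:filter}
We have $\|P_j\|\le3\cdot2^{-j/2}$ and $\|Q_j\|\le6\cdot2^{-j/2}$. For $|z|=1$ and finitely many reals $\beta_j$,
\[
\sum_{j\ge0}2^{-j}|\tilde Q_j(z)|\le8,\qquad\Big\|\sum_j\beta_j\tilde Q_j\Big\|^2\le88\sum_j2^j\beta_j^2.
\]
\end{lemma}

\begin{proof}
On the circle, $|P_j|=|E_j||2-E_j|\le3|E_j|$. Since $\|E_j\|=2^{-j/2}$, the first two bounds follow.

Put $\omega_j=2^j|1-z|$. Then $|1-E_j|\le\omega_j/2$ and $|E_j|\le2/\omega_j$. These give $|Q_j|\le\min\{5\omega_j^2/4,\,9/\omega_j\}$, so
\[
2^{-j}|\tilde Q_j|\le\min\Big\{\frac{5\omega_j}4,\frac9{\omega_j^2}\Big\}\le\frac{13}{1+\omega_j^2}.
\]
The terms with $\omega_j\le2$ sum to at most $5$, and the others sum to at most $3$. This proves the third bound.

Since $|1-e^{\mathrm i\vartheta}|\ge2|\vartheta|/\pi$ for $|\vartheta|\le\pi$, the same display gives $\oint|\tilde Q_j|\le13\pi/4\le11$. By Cauchy--Schwarz, $|\sum_j\beta_j\tilde Q_j|^2\le8\sum_j2^j\beta_j^2|\tilde Q_j|$. Averaging proves the last bound.
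\end{proof}

\section{The Proof of Theorem~\ref{thm:upper}}

The main step is a tracking bound that holds along any adapted trajectory.

\begin{lemma}\label{lem:track}
Use the parameters at base scale $\lambda$. Let $x^t$ be square integrable and determined before the batches of time $t$ are drawn, with $x^t=x^0$ for $t\le0$. Then the vectors $s^t$ of Algorithm~\ref{alg} satisfy
\[
\E\sum_{t=0}^{T-1}\|s^t-\nabla f(x^t)\|^2\le\frac{T\epsilon^2}9+195\lambda^2\,\E Y,\qquad Y:=\sum_{t=1}^{T-1}\|x^t-x^{t-1}\|^2.
\]
Computing them takes $O(\gamma\Delta\cS^2/\epsilon^4+\AM^2/\epsilon^2+mT)$ samples.
\end{lemma}

\begin{proof}
After renumbering, $r_j=w-a_j-b_j$ satisfies $[r_j]_*\le2^{-j}\lambda/\gamma$. All filters have degree less than $2^{J+1}\le4T$, so $s^t$ is well defined. Put $G_i^t=\nabla f_i(x^t)$ and $D_i^t=G_i^t-G_i^{t-1}$. From $P_J+\sum_{j<J}Q_j=1$ we get
\[
\frac1m=H_i+(1-z)H_i'+(1-z)\sum_{j<J}r_{ji}\tilde Q_j.
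\]
Apply this identity to $G_i$ and sum over $i$. With $X_j=2^j\sum_ir_{ji}D_i$, we obtain
\begin{equation}\label{eq:split}
s^t-\nabla f(x^t)=\sum_i\big(H_i(y_i-G_i)\big)^t+\sum_i\big(H_i'(d_i-D_i)\big)^t-\sum_{j<J}2^{-j}(\tilde Q_jX_j)^t.
\end{equation}

The vectors $y_i^t-G_i^t$ are conditionally centered, and they are orthogonal in $L^2$ for distinct pairs $(i,t)$. So the first term of \eqref{eq:split} has second moment at most $\sum_i\sigma_i^2\|H_i\|^2/B_i\le\epsilon^2/27$ for each $t$.

The vectors $d_i^t-D_i^t$ are orthogonal in the same way. Summed over $t$, the second moments of the second term are at most
\[
\sum_{i:H_i'\ne0}\frac{\|H_i'\|^2}{B_i'}\sum_{t=1}^{T-1}\E\|\nu_i(x^t;\xi)-\nu_i(x^{t-1};\xi)\|^2\le\lambda^2\E Y,
\]
by the choice of $B_i'$ and Assumption~\ref{ass:ell}.

We bound the third term pathwise. Redefine $D_i^t=0$ for $t\ge T$, which does not change this term for $t<T$. For a finitely supported sequence write $\hat X(z)=\sum_tX^tz^t$. By Parseval's identity and Lemma~\ref{lem:filter}, the sum of the squared norms of the third term is at most
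\[
\oint\Big\|\sum_{j<J}2^{-j}\tilde Q_j\hat X_j\Big\|^2\le64\oint\max_{j<J}\|\hat X_j\|^2.
\]
In the mean-square model, (P1) gives $\|\hat X_j\|\le\lambda[\hat D]$ for every $j$. Parseval's identity, applied to each pair of nodes, gives $\oint[\hat D]^2=\sum_t[D^t]^2\le Y$. In the pairwise model, we bound the maximum by the sum and use $\|X_j^t\|^2\le\lambda^2\|x^t-x^{t-1}\|^2/J$. In both cases the display is at most $64\lambda^2Y$. Adding the three bounds and multiplying by $3$ proves the first claim.

For the sample count, note that $\lambda/(2\gamma)\le\lambda_{j_0}\le\lambda$ and $2^J\ge T$. Lemma~\ref{lem:filter} and \eqref{eq:S} give
\[
\sum_i\sigma_i\|H_i\|\le\frac{3\AM}{\sqrt T}+6\cS\sqrt{\frac{2\gamma}\lambda},
\qquad\text{and, if }\ell<\infty,\qquad
m\ell^2\sum_i\|H_i'\|^2\le\frac{88\lambda\cS^2}{\epsilon^2}.
\]
The number of samples is $5T\sum_iB_i+T\sum_iB_i'$. Substituting these bounds and $T=O(\Delta\lambda/\epsilon^2)$ finishes the proof.
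\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:split} and induction on $t$, all iterates are square integrable. Since $\eta\le1/(2L)$, smoothness gives, for all $x$ and $s$,
\begin{equation}\label{eq:descent}
\|\nabla f(x)\|^2\le\frac2\eta\big(f(x)-f(x-\eta s)\big)-\frac12\|s\|^2+\|s-\nabla f(x)\|^2.
\end{equation}
Sum this over the iterations and apply Lemma~\ref{lem:track} with $\lambda=L$. As $Y\le\eta^2\sum_t\|s^t\|^2$ and $195L^2\eta^2\le1/2$, we obtain
\[
\E\|\nabla f(\hat x)\|^2\le\frac{140\Delta L}T+\frac{\epsilon^2}9\le\epsilon^2.
\]
The same lemma gives the number of samples.
\end{proof}

\section{The Proof of Theorem~\ref{thm:lower}}

We take $x^0=0$. We first construct a general family of chains, which is also used for Theorem~\ref{thm:rounds}.

\subsection{Chains with Hidden Coordinates}

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Let $\phi(t)=\pi+2\arctan t$. Following \cite{carmon}, put
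\[
h(s,t)=\psi(-s)\phi(-t)-\psi(s)\phi(t).
\]
This function and its first two derivatives are bounded, and it is nonincreasing in each argument. Its gradient vanishes for $|s|\le1/2$. Moreover, $\partial_th\le-1$ when $|s|\ge1$ and $|t|\le1$.

A \emph{chain} has links $k=1,\dots,T$ and is specified by:
\begin{itemize}
\item lengths $\rho_k>0$ with $\rho_k\le2\rho_{k-1}$ for $k\ge2$;
\item amplitudes $\alpha_k\in\R_+^m$, all with the same mean $\bar\alpha>0$;
\item probabilities $p_1,\dots,p_m\in(0,1]$.
\end{itemize}
It lives on $\R^{T\times d_0}$ with the Euclidean norm. Draw independent uniform indices $\iota_1,\dots,\iota_T\in\{1,\dots,d_0\}$. For $\mu,\cR>0$, set $\zeta_0=1$ and
\begin{align*}
\Pi(x)&=\Big(1-\psi\big(\tfrac{\|x\|^2}{2\cR^2}\big)\Big)x,&\zeta_k(x)&=\Pi(x)_{k,\iota_k}/\rho_k,\\
h_k(x)&=\rho_k\,h(\zeta_{k-1}(x),\zeta_k(x)),&\Theta_k(x)&=\min\Big\{1,\big(2-4\max_{l\ge k}|\zeta_l(x)|\big)_+\Big\}.
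\end{align*}
With $\xi\sim\mathrm{Bernoulli}(p_i)$, the function and oracle of node $i$ are
\[
f_i(x)=\frac\mu2\|x\|^2+\sum_k\alpha_{ki}h_k(x),\qquad
g_i=\nabla f_i+\Big(\frac\xi{p_i}-1\Big)Z_i,\qquad Z_i=\sum_k\alpha_{ki}\Theta_k\nabla h_k.
\]
The oracle is unbiased, and $\E(\xi/p_i-1)^2=(1-p_i)/p_i$.

\begin{lemma}\label{lem:chain}
There is a universal $C_0\ge1$ with the following property. For suitable $\mu\le L/2$ and $\cR$, chosen independently of $d_0$ and of the indices:
\begin{itemize}
\item[(a)] $f(0)-\inf f\le C_0\bar\alpha\sum_k\rho_k$;
\item[(b)] for every nonempty set $A$ of links, $\sum_{k\in A}h_k$ is $(C_0/\min_{k\in A}\rho_k)$-smooth;
\item[(c)] $\|Z_i\|\le C_0\max_k\alpha_{ki}$, and $Z_i$ is $(C_0\max_k\alpha_{ki}/\min_k\rho_k)$-Lipschitz;
\item[(d)] if $|\zeta_T(x)|<1$, then $\|\nabla f(x)\|\ge\bar\alpha/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) holds because $h$ is bounded.

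The map $\Pi$ is the identity on the ball of radius $\cR$, and $\|\Pi\|\le2\cR$. Its Jacobian has norm $O(1)$ and is $O(1/\cR)$-Lipschitz, uniformly in the dimension. View $h_k$ as a function of the coordinates $\rho_l\zeta_l$. Since $\rho_k\le2\rho_{k-1}$, its first derivatives are $O(1)$ and its second derivatives are $O(1/\rho_k)$. The sum over $A$ thus has a gradient of norm $O(\sqrt T)$ and a tridiagonal Hessian of norm $O(1/\min_A\rho_k)$. Composition with $\Pi$ multiplies the smoothness constant by $O(1)$ and adds $O(\sqrt T/\cR)$. This proves (b) for $\cR\ge\sqrt T\max_k\rho_k$.

If $\Theta_k\nabla h_k\ne0$, then $|\zeta_{k-1}|>1/2>\max_{l\ge k}|\zeta_l|$. At each point this holds for at most one $k$. Each map $\Theta_k\nabla h_k$ is bounded by $O(1)$ and is $O(1/\min_l\rho_l)$-Lipschitz. At most two of them contribute to $Z_i(x)-Z_i(y)$, so (c) follows.

For (d), choose $\mu\le\bar\alpha/(2\max_k\rho_k)$. If $\|x\|<\cR$, let $k$ be the first index with $|\zeta_k|<1$. By the properties of $h$, the derivative of $f$ in coordinate $(k,\iota_k)$ is at most $\mu\rho_k-\bar\alpha\le-\bar\alpha/2$. If $\|x\|\ge\cR$, then $\|\nabla f(x)\|\ge\mu\cR-O(\bar\alpha\sqrt T)$, which exceeds $\bar\alpha$ for large $\cR$.
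\end{proof}

A \emph{sum of chains} places finitely many chains on orthogonal blocks of coordinates, with independent indices and independent Bernoulli variables. For the analysis, give each node a counter $n$ for each chain, starting at $0$. When node $i$ draws a sample, this counter increases by one if $n<T$, $\xi=1$ and $\alpha_{n+1,i}>0$ in that chain. At a synchronization, all counters of a chain are replaced by their maximum.

\begin{lemma}\label{lem:hide}
Consider a sum of chains, indexed by $j$, with $T_j$ links and mean amplitude $\bar\alpha_j$. Fix an algorithm that uses $N$ samples, and let $n_j$ be the final counter of chain $j$. If $d_0$ is large enough, then
\[
\E\|\nabla f(\hat x)\|^2\ge\sum_j\frac{\bar\alpha_j^2}4\Big(\frac34-\mathbb P(n_j=T_j)\Big),
\]
where the randomness includes the hidden indices.
\end{lemma}

\begin{proof}
Call a query point or the output \emph{safe} if, in every chain, $|\zeta_l|\le1/4$ for all $l$ above the current counter $n$. At a safe point, $\Theta_{n+1}=1$ and $\nabla h_k=0$ for $k\ge n+2$. The response in that chain is therefore
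\begin{equation}\label{eq:ideal}
\mu x+\sum_{k\le n}\alpha_{ki}\Big(1+\Big(\frac\xi{p_i}-1\Big)\Theta_k\Big)\nabla h_k+\frac\xi{p_i}\alpha_{n+1,i}\nabla h_{n+1},
\end{equation}
where the maximum defining $\Theta_k$ is restricted to $k\le l\le n$, and the last term is absent if $n=T$. This formula involves only the indices up to the \emph{updated} counter.

Consider an ideal run in which all queries are answered by \eqref{eq:ideal} and each node is stopped after $N$ samples. Fix the randomness of the algorithm, the Bernoulli variables of every node, and all indices except one index $\iota_l$ of one chain. Suppose that a node chooses a point while its counter for this chain is below $l$. Then no response before the last synchronization involved $\iota_l$, and none of its own responses since then did. By induction along this history, it makes the same choice for every value of $\iota_l$. The same applies to the output.

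Since $\|\Pi\|\le2\cR$, at most $64\cR^2/\rho_l^2$ values of $\iota_l$ give $|\zeta_l|>1/4$ at a fixed point. Take a union bound over all links and the at most $2mN+1$ points. For large $d_0$, all points of the ideal run are safe with probability at least $3/4$. On that event the real and ideal runs coincide, and Lemma~\ref{lem:chain}(d) applies to every chain with $n_j<T_j$. Summing over the orthogonal blocks proves the claim.
\end{proof}

\subsection{Layers of a Dual Solution}

\begin{lemma}\label{lem:layers}
Let $J<\infty$, $\cS_J>0$ and $\kappa=\epsilon^2\ell^2/\cS_J$. There are a set $I\subseteq\{0,\dots,J-1\}$ and vectors $v_j,\theta_j\in\R_+^m$ for $j\in I$, with $\bar v_j>0$, such that:
\begin{itemize}
\item[(i)] $M:=\sum_{j\in I}\sqrt{\lambda_j}\,\bar v_j\ge\cS_J/11$;
\item[(ii)] $\sum_{j\in I}v_{ji}\le\sigma_i$ and $\sum_{j\in I}\theta_{ji}\le1$ for every $i$;
\item[(iii)] $\lambda_j[v_j]\le8\bar v_j$ for every $j\in I$;
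\item[(iv)] if $\ell<\infty$, then $\theta_{ji}>0$ whenever $v_{ji}>0$, and $\frac1m\sum_{i:v_{ji}>0}\lambda_j^2v_{ji}^2/\theta_{ji}\le128\kappa\sqrt{\lambda_j}\,\bar v_j$ for every $j\in I$.
\end{itemize}
\end{lemma}

\begin{proof}
Take a maximizer in \eqref{eq:dual}, and replace each $u_{ji}$ by $\min\{|u_{ji}|,\kappa\lambda_j^{-3/2}\}$. By (P2), the seminorms do not increase. Since $(t-c)_+\le t^2/(4c)$, the objective decreases by at most $\epsilon^2\ell^2/(4\kappa)=\cS_J/4$. If $\ell=\infty$, it does not decrease at all.

Define, entrywise, $v_0=u_0$ and $v_j=(u_j-\max_{l<j}u_l)_+$. Then $\sum_{l\le j}v_l=\max_{l\le j}u_l$, which gives the first part of (ii). Also $v_j\le u_j$, and (P2) gives $[v_j]\le\sum_{l\le j}[u_l]$. Summing geometric series, we get
\[
\sum_j\sqrt{\lambda_j}\,\bar u_j\le4\sum_j\sqrt{\lambda_j}\,\bar v_j,\qquad
\sum_j\lambda_j^{3/2}[v_j]\le2\sum_j\lambda_j^{3/2}[u_j].
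\]
Consequently,
\[
\frac34\cS_J\le4\sum_j\sqrt{\lambda_j}\Big(\bar v_j-\frac{\lambda_j}8[v_j]\Big).
\]
Let $I_0$ index the positive summands. Then (iii) holds on $I_0$, and $M_0:=\sum_{j\in I_0}\sqrt{\lambda_j}\bar v_j\ge3\cS_J/16$. If $\ell=\infty$, take $I=I_0$ and $\theta_j=0$.

Otherwise put $U_i=\sum_{j\in I_0}\sqrt{\lambda_j}v_{ji}$ and $W_i=\sum_{j\in I_0}\lambda_jv_{ji}$. Splitting the sum at $\lambda_j=\kappa/U_i$ shows that
\[
W_i\le\sum_j\min\big\{\kappa\lambda_j^{-1/2},\ U_i\lambda_j^{1/2}\big\}\le8\sqrt{\kappa U_i}.
\]
Set $\theta_{ji}=\lambda_jv_{ji}/W_i$, with $0/0=0$. This gives the second part of (ii). The left sides in (iv), summed over $I_0$, equal $\frac1m\sum_iW_i^2\le64\kappa M_0$. Hence the indices that violate (iv) contribute at most $M_0/2$ to $M_0$. Removing them leaves a set $I$ with $M\ge3\cS_J/32\ge\cS_J/11$.
\end{proof}

\subsection{The Hard Instances}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
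We start with the term $\AM^2/\epsilon^2$, assuming $\AM>0$. For $\vartheta\in\{-1,1\}$ and $x\in\R$, let
\[
f_i(x)=\frac L2x^2-\frac{2\vartheta\epsilon\sigma_i}{\AM}x,
\]
with additive $\mathcal N(0,\sigma_i^2)$ gradient noise. The gap is $2\epsilon^2/L\le\Delta$, and the left sides of Assumptions~\ref{ass:sim} and~\ref{ass:ell} vanish. If $\vartheta\hat x\le0$, then $|f'(\hat x)|\ge2\epsilon$. This event must therefore have probability at most $1/4$ for each $\vartheta$. So the two laws of the transcript have total variation distance at least $1/2$. Each sample adds at most $8\epsilon^2/\AM^2$ to their Kullback--Leibler divergence. Pinsker's inequality gives
\begin{equation}\label{eq:est}
N\ge\frac{\AM^2}{16\epsilon^2}.
\end{equation}

Let $C_1=128C_0^2$, and let $J\ge0$ be the least index with $\lambda_J<C_1\epsilon^2/\Delta$. By Lemma~\ref{lem:dual},
\[
\frac{\Delta\cS^2}{\epsilon^4}\le\frac{2\Delta\cS_J^2}{\epsilon^4}+\frac{32C_1\AM^2}{\epsilon^2}.
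\]
In view of \eqref{eq:est}, it remains to show $N=\Omega(\Delta\cS_J^2/\epsilon^4)$ when $\cS_J>0$.

Take the layers of Lemma~\ref{lem:layers} and put $q_j=\sqrt{\lambda_j}\bar v_j/M$, so that $\sum_{j\in I}q_j=1$. For each $j\in I$, build a chain whose $T_j$ links all have amplitude $\alpha_j$ and length $\rho_j$, where
\[
\alpha_j=4\epsilon\sqrt{q_j}\,\frac{v_j}{\bar v_j},\qquad
\rho_j=\frac{32C_0\epsilon\sqrt{q_j}}{\lambda_j},\qquad
T_j=\Big\lfloor\frac{\Delta\lambda_j}{C_1\epsilon^2}\Big\rfloor\ge1.
\]
Its probabilities are $p_{ji}=1$ if $v_{ji}=0$, and otherwise
\[
p_{ji}=\min\Big\{1,\ \frac{C_0^2\alpha_{ji}^2}{\sigma_iv_{ji}}+\frac{2\epsilon^2\sqrt{\lambda_j}\,\theta_{ji}}{\cS_J\bar v_j}\Big\}.
\]
Lemma~\ref{lem:chain} shows that the sum of these chains is admissible:
\begin{itemize}
\item The gap is at most $C_0\sum_j\bar\alpha_j\rho_jT_j\le\Delta\sum_jq_j=\Delta$. On block $j$, the function $f$ is $(\mu+\lambda_j/8)$-smooth, so $f$ is $L$-smooth.
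\item The variance at node $i$ is at most $\sum_{j:p_{ji}<1}C_0^2\alpha_{ji}^2/p_{ji}\le\sigma_i\sum_jv_{ji}\le\sigma_i^2$.
\item By (iii), $C_0[\alpha_j]/\rho_j=\lambda_j[v_j]/(8\bar v_j)\le1$. The quadratic terms are common to all nodes, so (P3) gives Assumption~\ref{ass:sim}.
\item If $\ell<\infty$, Assumption~\ref{ass:ell} holds block by block, because (iv) gives
\[
\frac1m\sum_{i:p_{ji}<1}\frac{C_0^2\alpha_{ji}^2}{\rho_j^2p_{ji}}
\le\frac{\cS_J}{128\epsilon^2\sqrt{\lambda_j}\,\bar v_j}\cdot\frac1m\sum_{i:v_{ji}>0}\frac{\lambda_j^2v_{ji}^2}{\theta_{ji}}\le\ell^2.
\]
\end{itemize}

Next we bound the progress made by one sample. Since $T_j\ge\Delta\lambda_j/(2C_1\epsilon^2)$, parts (i) and (ii) give, for every node $i$,
\[
\sum_{j:v_{ji}>0}\frac{q_jp_{ji}}{T_j}
\le\frac{2C_1\epsilon^4}\Delta\sum_{j:v_{ji}>0}\Big(\frac{16C_0^2}{M^2}\cdot\frac{v_{ji}}{\sigma_i}+\frac{2\theta_{ji}}{\cS_JM}\Big)
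\le\frac{C_2\epsilon^4}{\Delta\cS_J^2},
\]
with a universal $C_2$. Let $N_i$ be the random number of samples at node $i$. The decision to draw a sample is independent of its Bernoulli variables. Hence $\E n_j\le\sum_{i:v_{ji}>0}p_{ji}\E N_i$. Since $\sum_iN_i\le N$, Markov's inequality and Lemma~\ref{lem:hide} yield
\[
\epsilon^2\ge\E\|\nabla f(\hat x)\|^2\ge4\epsilon^2\Big(\frac34-\sum_j\frac{q_j\E n_j}{T_j}\Big)\ge4\epsilon^2\Big(\frac34-\frac{C_2N\epsilon^4}{\Delta\cS_J^2}\Big).
\]
Thus $N\ge\Delta\cS_J^2/(2C_2\epsilon^4)$.
\end{proof}

\section{The Proofs of Corollaries~\ref{cor:hv} and~\ref{cor:vr}}

\begin{proof}[Proof of Corollary~\ref{cor:hv}]
Put $\Lambda(\tau)=\delta\sqrt{F(\tau)/(1-F(\tau))}$. By \eqref{eq:integral} and Fubini's theorem, it suffices to show that, for every $\lambda>0$,
\[
\frac12\int_{\{\Lambda\ge2\lambda\}}F\,d\tau\le\varsigma(\lambda)\le\int_{\{\Lambda>\lambda\}}F\,d\tau,
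\]
where $\tau$ ranges over $(0,\infty)$.

For the upper bound, let $k\in\{0,\dots,m-1\}$ be the largest integer with $\delta\sqrt{k/(m-k)}\le\lambda$. Let $a$ be the uniform distribution on the $m-k$ quietest nodes. Then $[w-a]_*=\delta\sqrt{k/(m-k)}\le\lambda$, and
\[
\sum_i\sigma_ia_i=\int_0^\infty\frac{(mF(\tau)-k)_+}{m-k}\,d\tau\le\int_{\{\Lambda>\lambda\}}F\,d\tau.
\]

For the lower bound, put $u_i=\int_{\{\Lambda\ge2\lambda\}}\mathbf 1\{\sigma_i>\tau\}\,d\tau\in[0,\sigma_i]$. For $F(\tau)>0$, the vector $(\mathbf 1\{\sigma_i>\tau\})_i$ has mean $F(\tau)$ and seminorm $F(\tau)/\Lambda(\tau)$. Hence $[u]\le\bar u/(2\lambda)$. Every feasible $a$ then satisfies $\sum_i\sigma_i|a_i|\ge\langle a,u\rangle\ge\bar u-\lambda[u]\ge\bar u/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vr}]
We show that $\cS^2=\Theta(\epsilon\ell\TT)$ for small $\epsilon$, whenever $\ell<\infty$. The corollary then follows from Appendix~A and Theorems~\ref{thm:upper} and~\ref{thm:lower}.

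Let $t_i=\epsilon\ell\,\TT^{-1/3}\sigma_i^{-2/3}$, with $t_i=\infty$ if $\sigma_i=0$. In \eqref{eq:S}, take $a_{ji}=\mathbf 1\{\lambda_j\le t_i\}/m$ and $b_j=w-a_j$. With sums over the nodes with $\sigma_i>0$,
\[
\cS\le\frac4m\sum_i\sigma_i\sqrt{t_i}+\epsilon\ell\Big(\frac2m\sum_i\frac1{t_i}\Big)^{1/2}=(4+\sqrt2)\sqrt{\epsilon\ell\TT}.
\]

For small $\epsilon$, every finite $t_i$ is at most $L$. Take $u_{ji}=\sigma_i\mathbf 1\{t_i/2<\lambda_j\le t_i\}$ in \eqref{eq:dual}, with $J$ large enough to include all nonzero entries. This is feasible because $\frac1m\sum_it_i^2\sigma_i^2=\epsilon^2\ell^2$. With $e_i$ the $i$-th unit vector,
\[
\cS\ge\frac1m\sum_i\sigma_i\sqrt{t_i/2}-\sum_it_i^{3/2}\sigma_i[e_i]=\sqrt{\epsilon\ell\TT/2}-C\epsilon^{3/2},
\]
where $C$ does not depend on $\epsilon$. The right side is at least $\frac12\sqrt{\epsilon\ell\TT}$ for small $\epsilon$.
\end{proof}

\section{The Proof of Theorem~\ref{thm:local}}

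The function $f_{i_\circ}-f=\frac1m\sum_k(f_{i_\circ}-f_k)$ is $\bar\delta_{i_\circ}$-smooth, and $\bar\delta_{i_\circ}\le\lambda$. Therefore
\[
\E\|s^{t,k}-\nabla f(x^{t,k})\|^2\le3\E\|s^t-\nabla f(x^t)\|^2+3\lambda^2\E\|x^{t,k}-x^t\|^2+\frac{12\sigma_\circ(\lambda)^2}{B_\circ}.
\]
As before, the iterates are square integrable by induction. Let $\Sigma=\E\sum_{t<T}\sum_{k<K}\|s^{t,k}\|^2$. By Cauchy--Schwarz, $\E Y\le K\eta^2\Sigma$ and $\E\sum_{t,k}\|x^{t,k}-x^t\|^2\le K^2\eta^2\Sigma$. Lemma~\ref{lem:track} now gives
\[
\E\sum_{t,k}\|s^{t,k}-\nabla f(x^{t,k})\|^2\le\frac23KT\epsilon^2+588\lambda^2K^2\eta^2\Sigma.
\]
Since $\lambda K\le2L$, the coefficient of $\Sigma$ is at most $2352/4900<1/2$. Summing \eqref{eq:descent} over all local steps yields
\[
\E\|\nabla f(\hat x)\|^2\le\frac{140\Delta L}{KT}+\frac23\epsilon^2\le\epsilon^2.
\]
The algorithm has $2T$ rounds. Besides the samples counted in Lemma~\ref{lem:track}, it draws $KTB_\circ=O(\Delta L\sigma_\circ(\lambda)^2/\epsilon^4+\Delta L/\epsilon^2)$ samples. \qed

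\section{The Proof of Theorem~\ref{thm:rounds}}

By Theorem~\ref{thm:lower}, only the term with $\sigma_\circ(\lambda)$ needs proof, and we may assume $\sigma_\circ(\lambda)>0$. We use one chain with many short links and occasional long links, called keys. Every node sees the short links, but only typical nodes see the keys. Because the keys are long, the local functions remain similar.

Put $v_i=(\lambda-\bar\delta_i)_+$. The triangle inequality gives $|v_i-v_k|\le\delta_{ik}$. Moreover, $\bar v\ge\lambda-\bar\delta\ge\lambda/2$, so $v_i\le2\bar v$. Every node with $v_i>0$ has $\sigma_i\ge\sigma_\circ(\lambda)$.

Let $K$ be the power of two in $[L/\lambda,2L/\lambda)$, and let $\rho=8C_0\epsilon/L$. A \emph{segment} consists of $K$ links of length $\rho$, followed by links of lengths $2\rho,4\rho,\dots,2K\rho$. Its last link is its key. A segment has $K'\ge K$ links and total length at most $5K\rho$. The chain consists of
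\[
S=\Big\lfloor\frac{\Delta\lambda}{320C_0^2\epsilon^2}\Big\rfloor
\]
segments. Take $c=1/(640C_0^2)$, and let $R=\lfloor c\Delta\lambda/\epsilon^2\rfloor$ be the round budget. By \eqref{eq:est} the algorithm must draw a sample, so $R\ge1$. Hence $S\ge2R\ge2$.

Keys have amplitude $4\epsilon v/\bar v$, and all other links have amplitude $4\epsilon$ at every node. Set $p_i=\min\{1,64C_0^2\epsilon^2/\sigma_i^2\}$. We check the assumptions with Lemma~\ref{lem:chain}.
\begin{itemize}
\item The gap is at most $4C_0\epsilon\cdot5K\rho S\le\Delta$. The smoothness constant of $f$ is at most $\mu+4C_0\epsilon/\rho\le L$.
\item All amplitudes are at most $8\epsilon$, so the variance at node $i$ is at most $\sigma_i^2$.
\item The difference $f_i-f_k$ involves only keys. Its smoothness constant is at most
\[
\frac{4\epsilon|v_i-v_k|}{\bar v}\cdot\frac{C_0}{2K\rho}\le\frac{8\epsilon\delta_{ik}}\lambda\cdot\frac\lambda{16\epsilon}\le\delta_{ik}.
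\]
\end{itemize}

A node with $v_i=0$ cannot advance its counter onto a key by sampling. Its counter therefore gains less than $K'$ within a round. Let $X$ be the total number of samples with $\xi=1$ at nodes with $v_i>0$. The final counter is at most $RK'+X\le SK'/2+X$, so completing the chain requires $X\ge SK'/2$. By Lemma~\ref{lem:hide} and Markov's inequality,
\[
\epsilon^2\ge4\epsilon^2\Big(\frac34-\frac{2\E X}{SK'}\Big).
\]
Thus $\E X\ge SK'/4=\Omega(\Delta L/\epsilon^2)$. On the other hand, $\E X\le64C_0^2\epsilon^2N/\sigma_\circ(\lambda)^2$. It follows that $N=\Omega(\Delta L\sigma_\circ(\lambda)^2/\epsilon^4)$. \qed

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
Here $\bar\delta_1=(m-1)\delta/m$ and $\bar\delta_i\le2\delta/m$ for $i>1$. Hence $\bar\delta\le3\delta/m$. For small $\epsilon$, the range \eqref{eq:range} contains $6\delta/m$, $\delta/2$ and $\delta$.

Part (a) is Theorem~\ref{thm:local} with $\lambda=6\delta/m$. For (b), use that theorem with $\lambda=\delta$, where $\sigma_\circ(\delta)=0$. Since $[w-e_1]_*\le\bar\delta_1\le\delta$, the function $\varsigma$ vanishes on $[\delta,\infty)$. It is at most $\sigma$ everywhere, so $\cS\le4\sqrt\delta\,\sigma$. Part (c) is Theorem~\ref{thm:rounds} with $\lambda=\delta/2$, where $\sigma_\circ(\delta/2)=\sigma$.
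\end{proof}

\end{document}
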